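# The Worst-Case Overshoot of Switch-Off Control under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transient of a discrete-time linear system whose actuators are switched off when they are found to be attacked. Suppose that the plant can be stabilized with overshoot $\kappa$ and rate $\lambda$ after any $r$ actuators are removed in advance, and that at most $q\le r$ actuators are attacked. The state is available, and isolation is immediate and free of false alarms. For fixed $\lambda$ and $\kappa\lambda\ge16$, we prove that the least achievable squared overshoot, in the worst case over plants of all dimensions, is
$$\theta\prod_{s=r-q+1}^{r}\Big(1+\frac{\theta}{s}\Big)$$
for some $\theta$ between two constant multiples of $\kappa^2$. For $q=r$ and fixed $\kappa$, it grows polynomially in $q$, with degree of order $\kappa^2$, whereas the standard bound is exponential. The upper bound comes from a controller that avoids relying on certain healthy actuators. The lower bound covers all nonlinear and randomized controllers. If a different set of $q$ actuators may be isolated at every step, the worst-case threshold for stabilizability is of order $r/\kappa^2$.

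## I. Introduction

An attacker who controls an actuator can inject inputs of any size, and the natural defence is to disconnect it. This lets the attacker choose when the controller loses each compromised actuator. A loss just before the actuator is needed can cause a large excursion of the state, and the next loss can amplify that excursion.

Conditions for estimating the state under sparse attacks are given in [2], [3]. In [1], Yang, Murguia, Kuijper and Nešić use a bank of unknown input observers to isolate attacked actuators, and close the loop by switching them off. They introduce the number $q^\star$ of actuators that can be removed without losing stabilizability. They then assume that there are linear gains giving input-to-state stability under the switching induced by isolation [1, Assumptions 4 and 5]. The transient is not quantified.

Designs that anticipate random failures go back to [4], [5]. In [6], finite-horizon controllers that depend on the history of faults are optimized for a given plant. The cost in time or energy of losing authority over a fixed set of actuators is studied in [7], [8]. For successive losses, the general bound known to us is the usual one from switched systems [9], in which each change of gain costs a factor $\kappa$. Keeping isolated actuators off for good thus gives overshoot $\kappa^{q+1}$. A similar exponential factor appears in online switching control [10].

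In this manuscript, we determine how far this guarantee can be improved. For $q\le r\le q^\star$, let
$$\Pi(\theta):=\prod_{s=r-q+1}^{r}\Big(1+\frac{\theta}{s}\Big),\qquad G(\theta):=\theta\,\Pi(\theta).$$
In the setting of the abstract, we show that the optimal worst-case squared overshoot lies between $G(c\kappa^2)$ and $G(C\kappa^2)$, where $c,C>0$ depend only on $\lambda$. Roughly, a loss multiplies the squared overshoot by $1+\Theta(\kappa^2)/s$, where $s$ is the redundancy that remains. The upper bound holds with any decay rate slower than $\lambda$, with $C$ then depending on that rate too. It does not need the gains assumed in [1], which we show may fail to exist. The lower bound uses plants whose dimension grows with $r$. We also find, up to factors depending on $\lambda$, how many isolations per step can be tolerated when the attacked set is allowed to move.

The controller writes the state as a sum of parts and plans a trajectory for each, as in system level synthesis [11]. Each plan leaves out a set of healthy actuators, chosen so that no small further loss changes the plan much. This choice adapts the idea behind the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [12]. The lower bound uses a tree of amplifiers in which each loss both passes energy down the tree and uses up the redundancy below it. Its spare actuators are modelled on lexicographic extensions of oriented matroids [13].

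Section II states the problem. Section III gives the controllers, Section IV gives the lower bounds, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $|v|$ for the Euclidean norm, $\|M\|$ for the induced matrix norm, $\#W$ for the cardinality of a set, and $\mathbf 1$ for a vector of ones. The rows of a vector or matrix $K$ indexed by $W$ form $K^W$. The span of the columns of $B$ whose indices are *not* in $W$ is $\mathcal B_W$. Empty products equal one.

### B. Problem Formulation

Let $S(k)\subseteq\{1,\dots,n_u\}$ be the set of actuators isolated at time $k$. After they are switched off, the plant of [1, Sec. V-B] takes the form
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad u^{S(k)}(k)=0, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^{n_u}$. The unknown disturbance $w$ will account for estimation errors and late isolation in Corollary 1. A *controller* is any rule that chooses $u(k)$ from $x(0),\dots,x(k)$ and $S(0),\dots,S(k)$. Throughout, $1\le q\le r$, $\kappa\ge1$ and $\lambda\in(0,1)$.

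**Assumption 1.** For every set $W$ of at most $r$ actuators, there is a gain $K_W$ with $K_W^W=0$ and $\|(A+BK_W)^k\|\le\kappa\lambda^k$ for all $k\ge0$.

Every plant with $q^\star\ge r$ satisfies Assumption 1 for some $\kappa$ and $\lambda$.

**Assumption 2.** All the sets $S(k)$ lie in one unknown set of at most $q$ actuators.

Assumption 2 describes the switching considered in [1]: the attacked set is constant, and only attacked actuators are isolated. We take this property of the isolation scheme as given.

The optimal worst-case squared overshoot is
$$\Gamma:=\sup_{(A,B)}\ \inf_{\text{controllers}}\ \sup_{S(\cdot),\ |x(0)|=1,\ k\ge0}|x(k)|^2,\qquad w=0. \tag{2}$$
Here $(A,B)$ ranges over the plants of all dimensions satisfying Assumption 1, and $S(\cdot)$ satisfies Assumption 2.

## III. Control

Choose rates $\lambda<\nu<\mu<1$ and set
$$\gamma:=\frac{\kappa^2}{1-\lambda^2/\nu^2},\qquad \eta:=\frac{\mu-\nu}{\nu},\qquad \theta:=\frac{2\gamma}{\eta^2}. \tag{3}$$
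We work in the Hilbert space of sequences $\xi(0),\xi(1),\dots\in\mathbb R^n$ with finite norm $\|\xi\|^2:=\sum_i\nu^{-2i}|\xi(i)|^2$. Note that $|\xi(i)|\le\nu^i\|\xi\|$.

Let $v\in\mathbb R^n$ and $\#W\le r$. The sequences satisfying
$$\xi(0)=v,\qquad \xi(i+1)-A\xi(i)\in\mathcal B_W\quad(i\ge0)$$
form a closed affine subspace, which contains the trajectory generated by $K_W$. We call its element of least norm the *plan* $\xi_W[v]$. For $\#W>r$, we set $\xi_W[v]:=0$. In both cases,
$$\|\xi_W[v]\|^2\le\gamma|v|^2. \tag{4}$$
If $W\subseteq W'$ and $\#W'\le r$, the two affine subspaces are nested, so Pythagoras' theorem gives
$$\|\xi_{W'}[v]-\xi_W[v]\|^2=\|\xi_{W'}[v]\|^2-\|\xi_W[v]\|^2. \tag{5}$$

Let $U$ be a set of actuators that are already lost, and let $s:=r-\#U\ge0$. If $s=0$ or $v=0$, the *guard* of $(v,U)$ is $U$. Otherwise, it is a set $H$ that maximizes
$$\|\xi_H[v]\|^2-\frac{2\gamma|v|^2}{s}\,\#(H\setminus U)\qquad\text{over }H\supseteq U,\ \#H\le r. \tag{6}$$
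Thus the guard adds to $U$ the actuators whose loss would be expensive.

**Lemma 1.** Let Assumption 1 hold, let $s\ge1$, and let $H$ be the guard of $(v,U)$. Then $\#(H\setminus U)\le s/2$. Moreover, for all $U\subseteq T\subseteq T'$,
$$\|\xi_{H\cup T'}[v]-\xi_{H\cup T}[v]\|^2\le 2\gamma|v|^2\,\frac{\#(T'\setminus U)}{s}. \tag{7}$$

***Proof:*** We may assume $v\ne0$. The objective in (6) is nonnegative at $U$, and hence at $H$. With (4), this gives $\#(H\setminus U)\le s/2$.

Suppose that $\#(H\cup T')\le r$. By (5), the left side of (7) is at most $\|\xi_{H\cup T'}[v]\|^2-\|\xi_H[v]\|^2$. Since $H\cup T'$ is a candidate in (6), this is at most $2\gamma|v|^2\#(T'\setminus H)/s$, and (7) follows.

Suppose that $\#(H\cup T')>r$. Then $\#(T'\setminus U)>s/2$, so the right side of (7) exceeds $\gamma|v|^2$. The left side equals $\|\xi_{H\cup T}[v]\|^2$, and (4) applies. ∎

### A. Constant Attacked Set

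Let $U_k:=S(0)\cup\dots\cup S(k)$ and $s_k:=r-\#U_k$. The controller keeps the actuators in $U_k$ off. At each time $t$, it stores a vector $v_t$ and the guard $H_t$ of $(v_t,U_t)$. At time $k\ge t$, the plan for $v_t$ is
$$\xi_{t,k}:=\xi_{H_t\cup U_k}[v_t].$$
The new vector $v_k$ is the part of the state that the older plans do not account for:
$$v_k:=x(k)-\sum_{t<k}\xi_{t,k}(k-t). \tag{8}$$
Since $\xi_{k,k}(0)=v_k$, we have
$$x(k)=\sum_{t\le k}\xi_{t,k}(k-t). \tag{9}$$
Each of these plans satisfies $\xi_{t,k}(i+1)-A\xi_{t,k}(i)\in\mathcal B_{U_k}$. The controller can therefore choose $u(k)$ so that
$$u^{U_k}(k)=0,\qquad Ax(k)+Bu(k)=\sum_{t\le k}\xi_{t,k}(k+1-t). \tag{10}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. Then system (1) with the controller (8), (10) satisfies, for all $x(0)$, $w$ and $k\ge0$,
$$|x(k)|\le\sqrt{\gamma\,\Pi(\theta)}\,\Big(\mu^k|x(0)|+\sum_{t<k}\mu^{k-1-t}|w(t)|\Big). \tag{11}$$

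***Proof:*** By (1), (8) and (10),
$$v_{k+1}=w(k)+\sum_{t\le k}(\xi_{t,k}-\xi_{t,k+1})(k+1-t). \tag{12}$$
Let $P_k:=\prod_{s=s_k+1}^{r}(1+\theta/s)$. This sequence is nondecreasing, and $1\le P_k\le\Pi(\theta)$ by Assumption 2. We claim that, for $t\le k$,
$$\|\xi_{t,k}-\xi_{t,k+1}\|\le\eta\sqrt{P_{k+1}/P_t}\;|v_t|. \tag{13}$$
If $s_t=0$, then $U_{k+1}=U_k$ and the left side vanishes. Otherwise, Lemma 1 bounds its square by $2\gamma|v_t|^2(s_t-s_{k+1})/s_t$, while
$$\frac{P_{k+1}}{P_t}=\prod_{s=s_{k+1}+1}^{s_t}\Big(1+\frac\theta s\Big)\ge\theta\,\frac{s_t-s_{k+1}}{s_t}.$$
As $2\gamma/\theta=\eta^2$, this proves (13).

Define $R_k:=\sum_{t\le k}\nu^{k-t}|v_t|/\sqrt{P_t}$. From (12) and (13),
$$|v_{k+1}|/\sqrt{P_{k+1}}\le|w(k)|+\eta\nu R_k.$$
Hence
$$R_{k+1}\le\nu(1+\eta)R_k+|w(k)|=\mu R_k+|w(k)|,\qquad R_0\le|x(0)|.$$
Finally, (4) and (9) give $|x(k)|\le\sqrt{\gamma P_k}\,R_k$, which yields (11). ∎

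The controller can be combined with the estimators of [1].

**Corollary 1.** Let Assumptions 1 and 2 hold. Consider $x^+=Ax+B(u+\tilde a)$, where $\tilde a(k)$ is the attack on the actuators outside $U_k$. If the controller is run on an estimate $\hat x=x+e$, then $\hat x$ satisfies (11) with
$$w(k)=e(k+1)-Ae(k)+B\tilde a(k).$$
In particular, $x$ converges exponentially to zero if $e$ does and $\tilde a$ is nonzero only finitely often.

***Proof:*** The estimate satisfies (1) with this $w$. ∎

Exponential decay of $e$ is provided by [1, Theorems 1 and 2], under their hypotheses. The condition on $\tilde a$ holds if each actuator is eventually isolated after its first injection.

**Remark 1.** Finding a guard requires a search over sets of actuators, and we claim no efficient algorithm for it. If $w=0$, then (12) shows that at most $q+1$ of the $v_t$ are nonzero. Otherwise, the number of stored plans may grow with time.

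**Example 1:** Using the optimal regulator for the remaining actuators can be exponentially bad, however large $r$ is. For $\rho>2$, consider
$$z_0^+=0,\qquad p_i^+=\rho z_i+d_i,\qquad \bar p_i^+=d_i,\qquad z_{i+1}^+=p_i+u_i\qquad(0\le i<q).$$
Each $u_i$ is one actuator, and each $d_i$ is the sum of $r+1$ identical actuators. The feedback $d_i=-\rho z_i$, $u_i=0$ survives any $r$ losses. Its closed-loop matrix satisfies $M^3=0$ and $\|M\|,\|M^2\|\le\rho$, so Assumption 1 holds with $\kappa=\rho/\lambda^2$.

While $u_i,\dots,u_{q-1}$ are on, the regulator that minimizes $\sum_k|x(k)|^2$ uses $d_i=-\rho z_i/2$ and $u_i=-p_i$. Start from $z_0=1$, with all other states zero, and isolate $u_i$ from time $2i+1$ onwards. Then $z_q(2q)=(\rho/2)^q$.

**Example 2:** The gains assumed in [1] need not exist. Let $J_1$ be the $3\times3$ upper shift matrix, $J_2=J_1^\top$, $b_1=(1,0,-1)^\top$ and $b_2=(1,1,-1)^\top$. Set
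$$B=[b_1,b_2],\qquad A=\rho(J_1-b_1b_2^\top)=\rho(J_2-b_2b_1^\top).$$
Both pairs $(A,b_i)$ are controllable, so $q^\star=1$ and Theorem 1 applies with $q=r=1$.

Linear gains that depend only on the active set give three closed-loop matrices: $M_0$ when both actuators are on, and $M_i$ when only actuator $i$ is on. Since the attacked actuator is unknown, [1, Assumption 4] requires both $\{M_0,M_1\}$ and $\{M_0,M_2\}$ to be stable under arbitrary switching. Suppose that this is possible along a sequence $\rho\to\infty$.

The characteristic polynomial of $M_i/\rho$ tends to $z^3$ for $i=1,2$. For a controllable single-input pair, the gain depends continuously on this polynomial, so $M_i/\rho\to J_i$. Also $(1,0,1)M_0=\rho(0,1,0)$, so $\|M_0\|\to\infty$. Along a subsequence, $M_0/\|M_0\|\to M\ne0$.

Every product of $M_0$ and $M_1$ has spectral radius below one, so every product of $M$ and $J_1$ is nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is strictly triangular in a common basis [14]. The only complete flag invariant under $J_1$ is the standard one, so $M$ is strictly upper triangular. The same argument with $J_2$ makes $M$ strictly lower triangular, contradicting $M\neq0$. Hence no such gains exist for large $\rho$.

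### B. Time-Varying Attacked Set

We now drop Assumption 2 and require only $\#S(k)\le q\le r/2$. This allows moving attacks and false alarms.

Let $H_t$ be the guard of $(v_t,\emptyset)$, and let $\xi_{t,k}:=\xi_{H_t\cup S(k)}[v_t]$. Define $v_k$ by (8). Lemma 1 gives $\#(H_t\cup S(k))\le r$, so (9) still holds. Choose $u(k)$ by (10), with $S(k)$ in place of $U_k$.

**Theorem 2.** Let Assumption 1 hold, and let $\#S(k)\le q\le r/\max\{2,4\theta\}$ for all $k$. Then the controller above achieves (11) with $\Pi(\theta)$ replaced by $1$.

***Proof:*** Lemma 1 with $U=T=\emptyset$ gives $\|\xi_{t,k}-\xi_{H_t}[v_t]\|\le\sqrt{2\gamma q/r}\,|v_t|$ for all $k\ge t$. Therefore,
$$\|\xi_{t,k}-\xi_{t,k+1}\|\le2\sqrt{2\gamma q/r}\,|v_t|\le\eta|v_t|.$$
This is (13) with $P_k\equiv1$, and the rest of the proof of Theorem 1 is unchanged. ∎

## IV. Lower Bounds

In this section $w=0$. The controller knows the state exactly and learns $S(k)$ before acting, so better estimation or faster isolation cannot avoid these bounds.

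### A. Constant Attacked Set

We need a plant that tolerates any $r$ losses known in advance, but becomes steadily more fragile along the attack. The first ingredient is a set of spare actuators that can stand in for whichever actuators are missing. Given vectors $c_1,\dots,c_m$ and $\epsilon>0$, define $j$ *spares* by
$$g_t:=\sum_{i=1}^m\frac{\epsilon^i}{i+t}\,c_i,\qquad t=1,\dots,j. \tag{14}$$

**Lemma 2.** Delete the vectors $c_i$ with $i\in I$, and all but $d$ of the spares. Let $I_1$ consist of the $\min\{d,\#I\}$ smallest elements of $I$. For each $i\in I_1$, the span of the remaining vectors contains a vector $c_i+O(\epsilon)$ as $\epsilon\to0$. If $I_1=I$, it contains $c_i$ itself.

***Proof:*** Select $\#I_1$ of the remaining spares. Every square submatrix of the Cauchy matrix $[1/(i+t)]$ is invertible. Hence there are coefficients $\alpha_t$ for the selected spares, independent of $\epsilon$, such that $\sum_t\alpha_t/(i'+t)$ equals $1$ for $i'=i$ and $0$ for the other $i'\in I_1$.

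Form $\epsilon^{-i}\sum_t\alpha_tg_t$ and subtract its terms in the undeleted $c_{i'}$. What remains is $c_i$ plus terms $O(\epsilon^{i'-i})c_{i'}$ with $i'\in I\setminus I_1$. All such $i'$ exceed $i$. ∎

We say that the vectors indexed by $I_1$ are *restored*.

Assume $\kappa\lambda\ge16$, and set
$$\rho:=\kappa\lambda/2,\qquad \vartheta:=\rho^2/30=(\kappa\lambda)^2/120\ge2.$$
The attack will remove actuators in batches of sizes $j_\ell$, defined by
$$r_0:=r,\qquad j_\ell:=\lceil r_\ell/\vartheta\rceil,\qquad r_{\ell+1}:=r_\ell-j_\ell.$$
Let $L$ be the first index with $r_L=r-q$ or $r_L-j_L<r-q$. Then $\sum_{\ell<L}j_\ell\le q$. For $\ell<L$, let $N_\ell:=2\lfloor r_\ell/j_\ell\rfloor\ge2$.

We build *blocks* $(A_\ell,B_\ell,f_\ell)$ for $\ell=L,\dots,0$, where $f_\ell$ is the direction in which the block is excited. The block of level $L$ is scalar, with $A_L=0$, $f_L=1$ and $B_L=0\in\mathbb R^{1\times(r+1)}$.

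For $\ell<L$, write $N=N_\ell$. The block of level $\ell$ has state $(p,x_1,\dots,x_N)$. Here $p\in\mathbb R^N$, and each *branch* $x_a$ is the state of a block of level $\ell+1$. The matrix $A_\ell$ and the vector $f_\ell$ are given by
$$p^+=0,\qquad x_a^+=A_{\ell+1}x_a+\rho\,p_af_{\ell+1},\qquad f_\ell:=(\mathbf 1/\sqrt N,0,\dots,0). \tag{15}$$
The columns of $B_\ell$ are of three types:

1. $r+1$ copies of a basis of $\{p:\mathbf 1^\top p=0\}$, acting on $p$.
2. For each $a$, the columns of $B_{\ell+1}$, acting on $x_a$.
3. For each $a$, $j_\ell$ spares acting on $x_a$. They are formed by (14), with parameter $\epsilon_\ell$, from the columns of $[B_{\ell+1},f_{\ell+1}]$ in this order.

At every level,
$$|f_\ell|=1,\qquad f_\ell^\top A_\ell=0,\qquad f_\ell^\top B_\ell=0. \tag{16}$$
So a block can redistribute its excitation among its branches, but cannot change the total.

Call a pair $(M,h)$ *good* if
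$$M^2=0,\quad Mh=0,\quad h^\top M=0,\quad \|M\|\le\sqrt2\rho,\quad |h|\le\sqrt2.$$
For a good pair, any vector $x$ and any scalar $z$,
$$M(Mx+\rho zh)=0,\qquad |Mx+\rho zh|^2\le2\rho^2(|x|^2+z^2). \tag{17}$$

**Lemma 3.** For every $\ell$ and $\delta>0$, the parameters $\epsilon_\ell,\dots,\epsilon_{L-1}$ can be chosen with the following property. For every set $W$ of at most $r_\ell$ columns of $B_\ell$, there are a good pair $(M,h)$ and a matrix $K$ with $K^W=0$ such that
$$\big\|[A_\ell,f_\ell]+B_\ell K-[M,h]\big\|\le\delta.$$

***Proof:*** For $\ell=L$, take $(M,h)=(0,1)$ and $K=0$. For $\ell<L$, fix by induction a block of level $\ell+1$ that has the property with tolerance $\delta':=\delta/(2\rho)$.

Let $m_a$ be the number of columns of types 2 and 3 of branch $a$ that lie in $W$. Call the branch *live* if $m_a<j_\ell$, and *dead* otherwise. At most $\lfloor r_\ell/j_\ell\rfloor=N/2$ branches are dead.

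Apply Lemma 2 to branch $a$, counting $f_{\ell+1}$ as deleted. Then $\#I-d=m_a-j_\ell+1$.

- In a live branch, all deleted vectors are restored exactly, including $f_{\ell+1}$.
- In a dead branch, the unrestored vectors are $f_{\ell+1}$ and $m_a-j_\ell\le r_{\ell+1}$ columns of $B_{\ell+1}$.

In both cases, the induction hypothesis applies to the set of unrestored columns of $B_{\ell+1}$. It provides a matrix $K_a$ and a good pair $(M_a,h_a)$.

In a dead branch, apply $K_a$ to $(x_a,\rho p_a)$, using the approximations from Lemma 2 for the restored columns. In a live branch, cancel $\rho p_af_{\ell+1}$ and apply $K_a$ to $(x_a,0)$. The resulting closed loop approximates the map $M$ given by
$$p^+=0,\qquad x_a^+=\begin{cases}M_ax_a+\rho p_ah_a,&a\text{ dead},\\ M_ax_a,&a\text{ live}.\end{cases}$$
The error in branch $a$ has norm at most $\rho(\delta'+O(\epsilon_\ell))|(x_a,p_a)|$. Different branches involve disjoint coordinates, and there are finitely many sets $W$. Hence the error matrix has norm at most $\delta$ for all $W$ once $\epsilon_\ell$ is small. By (17), $M^2=0$ and $\|M\|\le\sqrt2\rho$.

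Let $N'\ge N/2$ be the number of live branches. Let $h$ have $p_a=\sqrt N/N'$ for live $a$, and all other entries zero. Then $|h|^2=N/N'\le2$, $Mh=0$ and $h^\top M=0$. The vector $h-f_\ell$ is supported on $p$ and its entries sum to zero. It is therefore a combination of columns of type 1 outside $W$, which defines the last column of $K$. ∎

The complete plant has state $x=(z,\chi,\zeta)$, with $z$ scalar, and dynamics
$$z^+=0,\qquad \chi^+=A_0\chi+\rho zf_0+B_0u,\qquad \zeta^+=\epsilon' u. \tag{18}$$
The last equation, with $\epsilon'>0$, serves only to give $B$ full column rank, as required in [1].

**Theorem 3.** Let $1\le q\le r$ and $\kappa\lambda\ge16$. For suitable parameters, the plant (18) satisfies Assumption 1. Moreover, there are a unit initial state and a random sequence $S(\cdot)$, independent of the controller and always satisfying Assumption 2, such that every deterministic or randomized controller gives
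$$\mathbb E\,|x(L+1)|^2\ge G\big((\kappa\lambda)^2/120\big).$$

***Proof:*** *Redundancy.* Given $\#W\le r$, take $K$ and $(M,h)$ from Lemma 3 with $\ell=0$, and apply $K$ to $(\chi,\rho z)$. The closed-loop matrix $A+BK_W$ is within $\rho\delta+O(\epsilon')$ of the map
$$(z,\chi,\zeta)\mapsto(0,\,M\chi+\rho zh,\,0).$$
By (17), this map has square zero and norm at most $\sqrt2\rho<\kappa\lambda$. Choosing first $\delta$ and then $\epsilon'$ small, we obtain $\|A+BK_W\|<\kappa\lambda$ and $\|(A+BK_W)^2\|\le\lambda^2$ for all $W$. Assumption 1 follows.

*Attack.* Start from $z=1$, $\chi=0$, $\zeta=0$, with $S(0)=\emptyset$. The first *current block* is $\chi$. At time $\ell+1$, for $\ell=0,\dots,L-1$, pick one of the $N_\ell$ branches of the current block uniformly at random. Isolate its $j_\ell$ spares from that time onwards, and make it the current block of level $\ell+1$. At most $q$ actuators are ever isolated.

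Let $Z_\ell$ be the component along $f_\ell$ of the current block of level $\ell$ at time $\ell+1$. By (16) and (18), $Z_0=\rho$. For $\ell<L$, let $p$ be the first part of that block's state at that time. Then $Z_\ell=\mathbf 1^\top p/\sqrt{N_\ell}$, so $|p|\ge|Z_\ell|$.

Let $a$ be the branch picked at time $\ell+1$. The only columns that act on it are its own copy of $B_{\ell+1}$, its spares, and the spares of the branches that contain it. All these spares are off. By (15) and (16), $Z_{\ell+1}=\rho p_a$, whatever input is applied. Since $p$ is determined before $a$ is drawn,
$$\mathbb E Z_{\ell+1}^2=\frac{\rho^2}{N_\ell}\,\mathbb E|p|^2\ge\frac{\rho^2}{N_\ell}\,\mathbb E Z_\ell^2.$$
Consequently,
$$\mathbb E|x(L+1)|^2\ge\rho^2\prod_{\ell<L}\frac{\rho^2}{N_\ell}. \tag{19}$$

*Comparison with $G$.* If $r_\ell\ge1$, then $j_\ell-1<r_\ell/\vartheta\le r_\ell/2$. So every integer $s\in(r_\ell-j_\ell,r_\ell]$ exceeds $r_\ell/2$. A product of at most $j_\ell-1$ factors $1+\vartheta/s$ from this range is therefore at most
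$$\exp\big(2\vartheta(j_\ell-1)/r_\ell\big)\le e^2.$$
Also, $1+\vartheta/r_\ell\le2\vartheta j_\ell/r_\ell$. Using $N_\ell\le2r_\ell/j_\ell$ and $4e^2<30$, we get, for $\ell<L$,
$$\prod_{s=r_{\ell+1}+1}^{r_\ell}\Big(1+\frac\vartheta s\Big)\le\frac{2e^2\vartheta j_\ell}{r_\ell}\le\frac{4e^2\vartheta}{N_\ell}\le\frac{\rho^2}{N_\ell}.$$
The remaining range $r-q<s\le r_L$ is empty or has at most $j_L-1$ elements, so it contributes at most $e^2$. Since $e^2\vartheta\le\rho^2$, the right side of (19) is at least $G(\vartheta)$. ∎

**Corollary 2.** For every $\lambda\in(0,1)$, there is a constant $C_\lambda$ such that, for all $1\le q\le r$ and $\kappa\ge16/\lambda$,
$$G\big(\lambda^2\kappa^2/120\big)\le\Gamma\le G\big(C_\lambda\kappa^2\big).$$

***Proof:*** The lower bound follows from Theorem 3. For the upper bound, take $\nu=(1+2\lambda)/3$ and $\mu=(2+\lambda)/3$ in Theorem 1, and let $C_\lambda:=\max\{\gamma,\theta\}/\kappa^2$. ∎

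**Example 3:** Fix $\lambda$ and let $\kappa\lambda\ge16$. Corollary 2 covers the following regimes, with constants depending only on $\lambda$.

- If $q=r\le\kappa^2$, then $\Gamma=(\Theta(\kappa^2))^{q+1}/q!$.
- If $q=r\to\infty$ with $\kappa$ fixed, then $\Gamma=q^{\Theta(\kappa^2)}$, because $\prod_{s\le q}(1+\theta/s)=q^{\theta+o(1)}$. The overshoot is polynomial in $q$, but cannot be bounded in terms of $\kappa$ and $\lambda$ alone.
- If $q\le r/2$, then $\Gamma=\Theta(\kappa^2)\,(1+\Theta(\kappa^2)/r)^q$. For $q\le r/\kappa^2$, the overshoot is of order $\kappa$, as if the attacked set were known in advance.

**Remark 2.** Since $N_\ell\le2\vartheta$ and $L\le1+\vartheta\ln r$, the dimension of (18) is polynomial in $r$ for fixed $\kappa$ and $\lambda$.

**Remark 3.** Control effort can be included. Suppose that Assumption 1 bounds $|(x(k),u(k))|$ by $\kappa\lambda^k|x(0)|$. Taking the plans to be state–input sequences, the proof of Theorem 1 gives (11) for $|(x(k),u(k))|$. The plant (18) satisfies this stronger assumption after $B$ is multiplied by a large constant, which does not affect (19).

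### B. Time-Varying Attacked Set

Here a plant of dimension linear in $r$ suffices. We use a standard property of random orthogonal matrices (compare [15]) and include a proof to fix the constants.

**Lemma 4.** For $n=512r$, there is an orthogonal matrix $Q\in\mathbb R^{n\times n}$ whose principal submatrices of size at most $r$ all have norm at most $1/2$.

***Proof:*** Draw $Q$ uniformly from the orthogonal group. For fixed unit vectors $a$ and $b$, the variable $a^\top Qb$ is distributed as a coordinate of a uniform unit vector. Hence $\Pr(|a^\top Qb|\ge1/4)\le2e^{-n/32}$ [16, Lemma 2.2].

The unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points. The norm of an $r\times r$ matrix is at most twice the largest absolute value of its bilinear form on this net. There are at most $(512e)^r$ principal submatrices of size $r$. The probability of failure is thus at most $2(512e\cdot81)^re^{-16r}<1$. ∎

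**Theorem 4.** Let $1\le q\le r$, $A=\frac45\kappa\lambda Q$ and $B=I$. This plant satisfies Assumption 1. For every controller and initial state, there are sets $S(k)$ of size $q$ such that
$$|x(k)|^2\ge\Big(\frac{q(\kappa\lambda)^2}{800\,r}\Big)^k|x(0)|^2\qquad\text{for all }k\ge0.$$
In particular, if $q>800r/(\kappa\lambda)^2$, no controller stabilizes the plant against all such sequences.

***Proof:*** Let $\rho:=\frac45\kappa\lambda$. For $W=\emptyset$, take $K_W=-A$. For $1\le\#W\le r$, order the coordinates so that $W$ comes first, and write $Q^W=[Q_1,Q_2]$ with $Q_1$ square. Then $Q_2Q_2^\top=I-Q_1Q_1^\top\succeq\frac34I$. The matrix
$$V:=\begin{bmatrix}I\\-Q_2^\top(Q_2Q_2^\top)^{-1}Q_1\end{bmatrix}$$
satisfies $Q^WV=0$ and $\|V\|^2\le4/3$. The gain $K_W:=\rho(VQ^W-Q)$ has $K_W^W=0$. Its closed-loop matrix $\rho VQ^W$ has square zero and norm at most $2\rho/\sqrt3<\kappa\lambda$. This proves Assumption 1.

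Let $S(k)$ index $q$ entries of $Ax(k)$ of largest absolute value. The input cannot change these entries, so
$$|x(k+1)|^2\ge\frac qn\,\rho^2|x(k)|^2=\frac{q(\kappa\lambda)^2}{800\,r}\,|x(k)|^2.\qquad∎$$

For fixed $\lambda$, Theorems 2 and 4 place the worst-case threshold for moving attacks at $q$ of order $r/\kappa^2$.

## V. Conclusion

For fixed $\lambda$ and $\kappa\lambda\ge16$, we have determined the worst-case overshoot of switch-off control up to a constant rescaling of $\kappa$. When the attacked set is constant and isolation has no false alarms, the switching gains assumed in [1] are unnecessary. For fixed $\kappa$, the exponential dependence on the number of attacks can be reduced to a polynomial one. When $q=r$, no controller can lower the order of its degree on all plants. The constancy of the attacked set can be dropped when $q$ is below a constant multiple of $r/\kappa^2$, but not in general above a larger multiple.

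Our constants do not match as $\lambda\to1$. The sharp dependence on $\lambda$, the optimal overshoot for a prescribed state dimension, and the efficient computation of guards remain open.
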